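# Limits of data-dependent projections for quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A random projection turns a quadratic program with $n$ variables and $m$ linear inequalities into one with $d$ variables. We study the fraction of the optimal value that the best projection retains in expectation. The projection may depend on the constraints, the quadratic form and an estimate of the optimal value, but not on the linear term. We assume that the origin is an interior feasible point and that $m\ge n^2$. For convex programs over polytopes lying between balls of radii $r$ and $R$ about the origin, the worst-case fraction has order $\min\{d/n,\,(r/R)\sqrt{d/\ln m}\}$, provided that $\ln m\le d\le n/1000$ and $1000\sqrt{n/\ln m}\le R/r\le m$. For origin-symmetric polytopes, arbitrary quadratic forms and $d\le n/2$, it is $\min\{d/n,\,\sqrt{d/(n\ln m)}+1/\sqrt n\}$ within a factor $O(\sqrt{\ln n})$, and within a constant when $d\min\{d,\ln m\}\le n$. For symmetric polytopes with any number of constraints, the order is exactly $\min\{d/n,1/\sqrt n\}$ for $d\le n^{1-\delta}$ and fixed $\delta>0$. We prove corresponding results for linear programs.

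**Keywords** quadratic programming · random projection · data-driven optimization · approximation · lower bounds

## 1 Introduction

This paper determines how far the Random Projection (RP) method of D'Ambrosio, Liberti, Poirion and Vu [3] can be improved by a better choice of the projection matrix. The method applies to the Quadratic Programming (QP) problem

$$\mathsf P\equiv\max\{x^\top Qx+c^\top x\mid Ax\le b\},\tag{1}$$

where $Q$ is symmetric of order $n\ge2$ and $A$ has $m$ rows $A_i$, scaled to unit length. It restricts $x$ to the row space of a $d\times n$ matrix $P$.

We work under three assumptions.

1. The feasible set $S$ is a polytope with the origin in its interior. Thus $b>0$, and every restriction is feasible.
2. The distribution of $P$ may depend in any way on $Q$, $A$ and $b$.
3. All that is known about $c$ when $P$ is chosen is the optimal value of Eq. (1) within a factor of two. For Linear Programming (LP), where $Q=0$, this information is irrelevant by scaling.

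Some restriction like Assumption 3 is necessary, since otherwise one could take an optimum as a row of $P$. The setting arises when one projection is reused for many objectives, for example in portfolio problems with a fixed risk matrix and changing returns.

The guarantees of [3] concern matrices drawn independently of the data, as do those of [16] for LPs and [4] for nonconvex QPs. The multiplicative error in [3] is governed by $(R/r)\sqrt{\ln m/d}$, where $R$ is an outer radius of $S$ and $r$ is its inradius, or *fullness*. Recently, Vu et al. [15] bounded from below the loss of a Gaussian projection on an LP, in terms of the rank of $A$ and the dual multipliers. This leaves open whether a matrix adapted to the data does better. Sakaue and Oki [13] and Nguyen and Nguyen [12] learn $P$ from sample LPs and QPs. Their theorems bound the number of samples needed to compete with the best matrix, but do not say how good that matrix is. Ye and Bennouna [18] study exact reductions when the relevant optima span a small subspace.

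We bound the worst-case quality of the best projection from both sides, for $m\ge n^2$.

*Polytopes of given fullness* (Thm. 1). Suppose that the two balls are centered at the origin, $\ln m\le d\le n/1000$, and $1000\sqrt{n/\ln m}\le R/r\le m$. The fraction of the optimum that can be guaranteed for LPs has order $(r/R)\sqrt{d/\ln m}$. The ordinary Gaussian RP attains it, so adapting to the data gains only a constant. For convex QPs the answer is the minimum of this quantity and $d/n$.

*Symmetric polytopes* (Thm. 2). Suppose that $S=-S$, as for the `pairs` instances of [3], with no assumption on $R/r$, and let $d\le n/2$. The fraction for LPs is

$$\Phi=\sqrt{\frac d{n\ln m}}+\min\Big\{\frac dn,\frac1{\sqrt n}\Big\},\tag{2}$$

and for QPs, convex or not, it is $\min\{d/n,\Phi\}$. This holds within a factor $O(\sqrt{\ln n})$ in general, and within a constant if $d\min\{d,\ln m\}\le n$. It also holds within a constant, depending on $\delta$, if $m$ is unrestricted and $d\le n^{1-\delta}$. In that case the guarantee grows linearly up to $d=\sqrt n$ and then stalls: $n^{0.99}$ variables guarantee only a constant factor more than $\sqrt n$ variables.

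For symmetric LPs and $d=1$, our ratio is the reciprocal of a 1-summing constant, which is classically between $\sqrt n$ and $n$ [5]. We know of no earlier determination for general $d$. Other sources of ideas are credited where they are used.

In Sect. 2 we define adapted projections and their ratio. Sect. 3 collects three lemmas. We construct good projections in Sect. 4. In Sect. 5 we construct hard instances and prove the two theorems.

## 2 The projected problem

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $h_S(z)=\max_{x\in S}\langle z,x\rangle$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive universal constants.

### 2.1 Adapted projections

As in [3], the projected problem is

$$\mathsf{RP}\equiv\max_{u\in\mathbb R^d}\{u^\top PQP^\top u+(Pc)^\top u\mid AP^\top u\le b\}.$$

Let $q(x)=-x^\top Qx$ and $f(x)=c^\top x-q(x)$. Let $v(c)$ be the maximum of $f$ on $S$, and $v_E(c)$ its maximum on $S\cap E$ for a subspace $E$. The value of $\mathsf{RP}$ is $v_E(c)$, where $E$ is the row space of $P$. Clearly $0\le v_E(c)\le v(c)$.

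The *best ratio* for given $Q$ and $S$ is

$$\rho(Q,S)=\inf_{t>0}\ \sup_{\text{law of }P}\ \inf_{c:\ t/2\le v(c)\le t}\ \frac{\mathbb E\,v_E(c)}{v(c)},$$

where an empty infimum is $1$. It is invariant under invertible linear changes of variables. For a class of polytopes, let $\rho_{\rm LP}$, $\rho_{\rm CQP}$ and $\rho_{\rm QP}$ be the infimum of $\rho(Q,S)$ over the class, with $Q=0$, $Q\preceq0$ and $Q$ arbitrary, respectively.

**Proposition 1** *Let $c$ be a random vector such that $\mathbb E[v_E(c)/v(c)]\le\beta$ for every $d$-dimensional subspace $E$. If $v(c)$ is a positive constant, or if $Q=0$ and $c\ne0$, then $\rho(Q,S)\le\beta$.*

*Proof* The second case reduces to the first by rescaling $c$. Take $t=v(c)$. For any law of $P$, exchange the expectations over $c$ and $P$. Some value of $c$ then has expected ratio at most $\beta$. □

### 2.2 Solution retrieval

Fix $t>0$ and put $T=\{x\in S\mid q(x)\le t\}$. This is a compact neighborhood of the origin. Let $G(y)=\max_iA_iy/b_i$ be the gauge of $S$. We shall use the condition

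$$q\ge-t/4\quad\text{on }S,\tag{3}$$

which always holds for convex QPs. The next lemma lets us work with points that are only likely to be feasible.

**Lemma 1** *Assume Eq. (3) and $t/2\le v(c)\le t$, and let $x^*$ be an optimum of $\mathsf P$. Then $x^*\in T$ and $c^\top x^*\ge t/4$. Moreover, every $y\in E$ satisfies*

$$v_E(c)\ge f(y)-2t\,G(y)^2\,\mathbf 1[G(y)>1].$$

*Proof* The function $s\mapsto f(sx^*)$ attains its maximum on $[0,1]$ at $1$, so $c^\top x^*\ge2q(x^*)$. Hence $q(x^*)\le v(c)\le t$. Also $c^\top x^*=v(c)+q(x^*)\ge t/4$.

If $G=G(y)\le1$, then $y$ is feasible. Otherwise $x=y/G\in S$, and

$$f(y)=Gf(x)-(G^2-G)q(x)\le2tG^2,$$

while $v_E(c)\ge0$. □

## 3 Basic properties of designs and random polytopes

Lemma 2 supplies the covariance of our projections. Lemma 3 builds polytopes with few constraints. Lemma 4 controls a random set of vectors against all matrices at once.

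The first lemma is the argument of Kiefer and Wolfowitz [10].

**Lemma 2** *Let $\mathcal M$ be a compact convex set of positive semidefinite $n\times n$ matrices containing a positive definite one. Let $M$ maximize the determinant on $\mathcal M$. Then $x^\top M^{-1}x\le n$ whenever $xx^\top\in\mathcal M$.*

*Proof* The derivative of $\ln\det$ at $M$ in the direction $xx^\top-M$ equals $x^\top M^{-1}x-n$, and it cannot be positive. □

Part (a) of the next lemma is known [6, 11]. We prove both parts together by a VC-dimension argument, in the spirit of [8]. We use the net theorem [1, 9]: for any probability measure on $\mathbb R^n$ and $0<\pi<1/2$, some set of $O((n/\pi)\ln(n/\pi))$ points of its support meets every closed half-space of measure at least $\pi$.

**Lemma 3** *Let $n$ be large enough, $m\ge n^2$ and $L=\frac14\ln m$.*

*(a) Some symmetric polytope $S$ with at most $m$ constraints contains $e_1,\dots,e_n$ and satisfies*

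$$h_S(z)\le2\|z\|_\infty+\|z\|/\sqrt L\quad\text{for all }z.$$

*(b) Let $x_1,\dots,x_N$ be unit vectors and $\kappa=\sqrt{2\ln(4N)}$. Some symmetric polytope $S$ with at most $m$ constraints contains them and satisfies*

$$h_S(z)\le2\max_j|\langle z,x_j\rangle|+2\kappa\|z\|/\sqrt L\quad\text{for all }z.$$

*Proof* In each case we first find a probability measure $\mu$ and a set $Z$ such that

$$\mu\{a\mid\langle a-z,x\rangle\ge0\}\ge e^{-L}/144\qquad\text{for all }z\in Z,\ x\neq0.\tag{4}$$

We use the Cauchy–Schwarz inequality in the form $\nu(H)^2\le\mu_0(H)\int(d\nu/d\mu_0)^2\,d\mu_0$.

For (a), let $\mu=\mu_0$ be uniform on $\{\pm1\}^n$, and let $Z=\{z\mid\|z\|_\infty\le\frac12,\ \|z\|^2\le L\}$. Let $\nu$ be the product measure on $\{\pm1\}^n$ with mean $z$. Its density has second moment $\prod_i(1+z_i^2)\le e^L$. Under $\nu$, the variable $a_i-z_i$ has variance $1-z_i^2$ and fourth moment $(1-z_i^2)(1+3z_i^2)\le3(1-z_i^2)^2$. So the centered variable $Y=\langle a-z,x\rangle$ satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Hölder's inequality,

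$$\sqrt{\mathbb EY^2/3}\le\mathbb E|Y|=2\,\mathbb EY_+\le2\sqrt{\mathbb EY^2\cdot\nu(Y\ge0)}.$$

Thus $\nu(Y\ge0)\ge1/12$, which gives Eq. (4).

For (b), let $\mu_0=N(0,I)$ and $K=\{a\mid\max_j|\langle a,x_j\rangle|\le\kappa\}$. The union bound gives $\mu_0(K)\ge1/2$. Let $\mu$ be $\mu_0$ conditioned on $2K$, let $Z=\{z\in K\mid\|z\|^2\le L\}$, and let $\nu=N(z,I)$. The density has second moment $e^{\|z\|^2}\le e^L$. Since $K$ is symmetric and $z+K\subseteq2K$, the set $H=\{a\in2K\mid\langle a-z,x\rangle\ge0\}$ has $\nu(H)\ge1/4$. This gives Eq. (4).

The net theorem now provides a set $\mathcal A$ of $O(nm^{1/4}\ln m)\le m/2$ points in the support of $\mu$ that meets all the half-spaces in Eq. (4). By separation, $Z\subseteq\operatorname{conv}\mathcal A$. Put

$$S=\{x\mid|\langle a,x\rangle|\le\theta\text{ for all }a\in\mathcal A\},$$

with $\theta=1$ in (a) and $\theta=2\kappa$ in (b). Then $S$ contains the given vectors, and $h_S\le\theta$ on $Z$. Homogeneity gives the stated bounds, which also show that $S$ is bounded. □

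**Lemma 4** *Let $N=n^4$ and $\Lambda\le\sqrt n$. Let $x_1,\dots,x_N$ be independent copies of a random unit vector $\xi\in\mathbb R^n$ such that*

$$\operatorname{Prob}\big[\,|\langle y,\xi\rangle|>\Lambda\|y\|/\sqrt n\,\big]\le N^{-3}\quad\text{for all }y.$$

*With probability at least $1-(3/n^3)^{n^2}$, the following holds. For every symmetric $\Gamma$ with $\|\Gamma\|\le1$, all but at most $3n^2$ indices $j$ satisfy*

$$|x_i^\top\Gamma x_j|\le\frac{\Lambda\|\Gamma x_i\|}{\sqrt n}+\frac2n\qquad\text{for all }i\ne j.\tag{5}$$

*Proof* First fix $\Gamma$. Call $i\neq j$ a witness for $j$ if $|x_i^\top\Gamma x_j|>\Lambda\|\Gamma x_i\|/\sqrt n$. Suppose that $3n^2$ indices have a witness, and join each of them to one witness. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. Hence there is a set $J$ of $n^2$ indices, each with a witness outside $J$.

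For fixed $J$, condition on the vectors $x_i$ with $i\notin J$. The events that $j\in J$ has a witness outside $J$ are then independent, and each has probability at most $N^{-2}$. Summing over $J$ gives a total probability of at most $N^{-n^2}$.

Take the union bound over a $1/n$-net, in spectral norm, of the admissible matrices. Such a net exists with at most $(3n)^{n^2}$ elements. Passing to the nearest element of the net changes each side of Eq. (5) by at most $1/n$. □

## 4 Approximate optimality

We analyze two projections whose rows $z_1,\dots,z_d$ are independent, with second moment matrix $M$. In both cases we put

$$\lambda=x^{*\top}M^{-1}x^*,\qquad w_k=z_k^\top M^{-1}x^*,$$

so that $\mathbb E\,w_kz_k=x^*$ and $\mathbb E\,w_k^2=\lambda$. Estimators of this kind are familiar from linear bandits [2]. We then shrink $\sum_kw_kz_k$ toward the origin, following the scaling idea of [3]. The point $x^*$ is used only in the analysis. Throughout this section, $\varepsilon=10^{-3}$ and $t/2\le v(c)\le t$.

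### 4.1 Gaussian rows

**Proposition 2** *Assume Eq. (3), $m\ge4$ and $d\le n$. Suppose that $M\succ0$ and $\gamma\in[1,2m]$ satisfy*

$$x^\top M^{-1}x\le n\ \text{ on }T,\qquad-\operatorname{tr}(QM)\le2t,\qquad A_iMA_i^\top\le\gamma^2b_i^2/n\ \text{ for all }i.$$

*If the rows of $P$ are drawn from $N(0,M)$, then*

$$\mathbb E\,v_E(c)\gtrsim\min\Big\{\frac dn,\ \frac1\gamma\sqrt{\frac d{\ln m}}\Big\}\,v(c).$$

*If $Q=0$, the term $d/n$ may be replaced by $1$.*

*Proof* Let $\alpha$ be $\varepsilon$ times the relevant minimum. Since $n<m$, we have $\varepsilon/m^2\le\alpha\le\varepsilon$. Write $z_k=(w_k/\lambda)x^*+g_k$. The vectors $g_k$ are independent of $w=(w_1,\dots,w_d)$, with covariance $M'=M-x^*x^{*\top}/\lambda\preceq M$. Therefore $E$ contains

$$y=\alpha\sqrt{\frac\lambda d}\sum_k\frac{w_k}{\|w\|}z_k=\frac{\alpha\chi}{\sqrt d}\,x^*+\alpha\sqrt{\frac\lambda d}\,g.$$

Here $\chi^2$ is chi-squared with $d$ degrees of freedom, $g\sim N(0,M')$ is independent of $\chi$, and $\lambda\le n$ by Lemma 1.

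Since $\mathbb E\chi\ge\sqrt d/2$, we have $\mathbb E\,c^\top y\ge\alpha t/8$. Next,

$$\mathbb E\,q(y)=\alpha^2\Big(1-\frac1d\Big)q(x^*)-\frac{\alpha^2\lambda}d\operatorname{tr}(QM)\le\frac{3\alpha^2tn}d.$$

Hence $\mathbb E\,q(y)\le3\varepsilon\alpha t$ if $\alpha\le\varepsilon d/n$. The same bound is trivial if $Q=0$.

It remains to bound the gauge. Let $\ell=2\lceil\ln m\rceil\le4\ln m$. The Gaussian moment formulas give

$$\mathbb E\chi^\ell\le(d+\ell)^{\ell/2},\qquad\mathbb E\,G(g)^\ell\le\sum_i\mathbb E(A_ig/b_i)^\ell\le m(\gamma^2\ell/n)^{\ell/2}.$$

As $G$ is sublinear, $G(x^*)\le1$ and $m^{1/\ell}\le2$, we obtain

$$(\mathbb E\,G(y)^\ell)^{1/\ell}\le\alpha+\alpha\sqrt{\ell/d}+2\alpha\gamma\sqrt{\ell/d}\le7\varepsilon.$$

Using $m\ge4$, it follows that

$$\mathbb E\big[G(y)^2\mathbf 1[G(y)>1]\big]\le(7\varepsilon)^\ell\le m^{-9.9}\le\alpha/40.$$

Lemma 1 now gives $\mathbb E\,v_E(c)\ge\alpha t(\frac18-3\varepsilon-\frac1{20})\ge\alpha t/20$. □

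### 4.2 Rows sampled from the feasible set

The second construction does not depend on the number of constraints.

**Proposition 3** *Assume Eq. (3) and $S=-S$. There is a distribution on $T$, independent of $c$, such that drawing the rows of $P$ from it gives*

$$\mathbb E\,v_E(c)\gtrsim\min\{d/n,\ 1/\sqrt n\}\,v(c).$$

*Proof* By ignoring rows we may assume $d\le\sqrt n$. Apply Lemma 2 to $\operatorname{conv}\{xx^\top\mid x\in T\}$. The maximizer has the form $M=\mathbb E\,zz^\top$ for a finitely supported random point $z\in T$. Let the rows be independent copies of $z$. Then $\lambda\le n$, and $|w_k|\le n$ by the Cauchy–Schwarz inequality. Put

$$y=\frac\varepsilon n\sum_kw_kz_k,\qquad\alpha=\frac{\varepsilon d}n.$$

We have $\mathbb E\,c^\top y=\alpha\,c^\top x^*\ge\alpha t/4$. Since $q\le t$ on $T$,

$$\mathbb E\,q(y)=\frac{\varepsilon^2}{n^2}\Big(d(d-1)q(x^*)+d\,\mathbb E[w_1^2q(z_1)]\Big)\le2\varepsilon\alpha t.$$

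By symmetry of $S$, we have $G(y)\le\varepsilon X$, where $X=\sum_kX_k$ and $X_k=|w_k|/n\in[0,1]$. Moreover $\mathbb EX\le d/\sqrt n\le1$ and $\sum_k\mathbb EX_k^2\le d/n$. Apply the inequality $e^{sX_k}\le1+sX_k+e^sX_k^2$ with $e^s=\sqrt n$. It yields

$$\mathbb E\,n^{X/2}\le\exp(s+d/\sqrt n)\le e\sqrt n.$$

If $X>1/\varepsilon$, then $eX^2\le2^{(X-3)/2}\le n^{(X-3)/2}$. Therefore

$$\mathbb E\big[G(y)^2\mathbf 1[G(y)>1]\big]\le\varepsilon^2/n\le\varepsilon\alpha.$$

By Lemma 1, $\mathbb E\,v_E(c)\ge\alpha t(\frac14-4\varepsilon)$. □

## 5 Hard instances

### 5.1 Bounds valid for every polytope

**Proposition 4** *Every $S$ satisfies $\rho(0,S)\le\sqrt{d/n}$, and $\rho(Q,S)\le d/n$ for every $Q\prec0$.*

*Proof* Let $\Pi$ be the orthogonal projector onto a $d$-dimensional subspace $E$. We use Prop. 1 twice.

For $Q=0$, apply Lemma 2 to $\operatorname{conv}\{xx^\top\mid x\in S\}$. Change variables so that the maximizer is $\mathbb E\,zz^\top=I/n$, with $z\in S$. Then $S$ lies in the unit ball and $\mathbb E\|z\|^2=1$, so $\|z\|=1$ almost surely. For $c=z$ we get $v(c)=1$ and $\mathbb E\,v_E(c)\le\mathbb E\|\Pi z\|\le\sqrt{d/n}$.

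For $Q\prec0$, change variables so that $Q=-I$. Let $c$ be uniform on a sphere about the origin so small that $c/2\in S$. Then $v(c)=\|c\|^2/4$ and $v_E(c)\le\|\Pi c\|^2/4$. □

### 5.2 Polytopes of given fullness

A polytope with $m$ constraints always has

$$R/r\gtrsim\sqrt{n/\ln m}.\tag{6}$$

Indeed, a random unit vector $\theta$ satisfies $\max_iA_i\theta\lesssim\sqrt{\ln m/n}$ with positive probability. Starting from the center of the inscribed ball, one can then travel a distance of order $r\sqrt{n/\ln m}$ along $\theta$ without leaving $S$. So the lower limit on $R/r$ in the next theorem is the least possible, up to a constant.

**Theorem 1** *Let $m\ge n^2$, $\ln m\le d\le n/1000$ and $1000\sqrt{n/\ln m}\le R/r\le m$. For the class of polytopes with at most $m$ constraints and $B(0,r)\subseteq S\subseteq B(0,R)$,*

$$\rho_{\rm LP}\asymp\frac rR\sqrt{\frac d{\ln m}},\qquad\rho_{\rm CQP}\asymp\min\Big\{\frac dn,\ \frac rR\sqrt{\frac d{\ln m}}\Big\}.$$

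*Proof* For the guarantees, repeat constraints so that there are exactly $m$, and take

$$M=\frac2n\Big(\frac I{R^2}-\frac Qt\Big)^{-1}.$$

On $T$ we have $x^\top M^{-1}x=\frac n2(\|x\|^2/R^2+q(x)/t)\le n$. Since $Q\preceq0$, we also have $-\operatorname{tr}(QM)\le2t$ and $M\preceq(2R^2/n)I$. As $b_i\ge r$, Prop. 2 applies with $\gamma=\sqrt2R/r$. For $Q=0$, the row space has the same law as that of the Gaussian RP in [3].

For the converse, by Prop. 4 it suffices to construct a hard LP. Put

$$n'=n-1,\qquad k=\lfloor\tfrac14\ln m\rfloor,\qquad D=\sqrt{n'/k}\ge1,\qquad\sigma=10Dr/R\le1.$$

Split the coordinates of $\mathbb R^{n'}$ into $\lceil n'/k\rceil$ blocks of size at most $k$. In each block take a $\frac12$-net of the unit sphere with at most $5^k$ points, and let $\mathcal A$ be the union of these nets. If $\langle a,z\rangle\le1$ for all $a\in\mathcal A$, then each block of $z$ has norm at most $2$, so $\|z\|\le3D$. Define

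$$S=\{(z,s)\mid-\sigma\le s\le D,\ \ \langle a,z\rangle\le s/D+2\sigma\text{ for all }a\in\mathcal A\}.$$

There are at most $n5^k+2\le m$ constraints. Every point of $S$ satisfies

$$\|z\|\le3s+6D\sigma.\tag{7}$$

Hence $B(0,\sigma)\subseteq S\subseteq B(0,10D)$, and a multiple of $S$ belongs to the class.

Let $\omega$ be uniform on $\{\pm1\}^{n'}$, and take the objective $\langle\omega,z\rangle/\sqrt{n'}-s/2$. The feasible point $(\omega/\sqrt k,D)$ shows that $v(c)\ge D/2$.

Given $E$, let $\Pi$ project onto the image of $E$ in the $z$-coordinates, and put $\eta=\|\Pi\omega\|/\sqrt{n'}$. By Eq. (7), the objective on $S\cap E$ is at most

$$(3\eta-\tfrac12)s+6\eta D\sigma.$$

If $\eta\le1/6$, this is at most $\sigma/2+6\eta D\sigma$.

We have $\mathbb E\eta\le\sqrt{d/n'}$. Hoeffding's inequality, applied to a $\frac12$-net of the unit sphere in the range of $\Pi$, gives

$$\operatorname{Prob}[\eta>1/6]\le5^de^{-n'/288}\le e^{-d}\le1/m\le r/R.$$

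Since $d\ge\ln m$, we conclude that

$$\mathbb E\frac{v_E(c)}{v(c)}\le\frac\sigma D+12\sigma\sqrt{\frac d{n'}}+\frac rR=\frac rR\Big(11+120\sqrt{\frac dk}\Big)\lesssim\frac rR\sqrt{\frac d{\ln m}}.$$

Prop. 1 completes the proof. □

### 5.3 Symmetric polytopes

The preceding example places the origin near the tip of a pyramid, which symmetry excludes. We now give three symmetric examples, each proved hard through Prop. 1. We may assume that $n$ is large, since $\rho\le1$ covers bounded $n$.

**Proposition 5** *For $m\ge n^2$, some symmetric $S$ with at most $m$ constraints satisfies*

$$\rho(0,S)\lesssim\frac dn+\sqrt{\frac d{n\ln m}}.$$

*Proof* Take $S$ from Lemma 3(a), and let $c$ be uniform on $e_1,\dots,e_n$. Then $v(c)\ge1$. Fix $E$, and let the $j$-th column of a matrix $Y$ maximize $x_j$ over $S\cap E$. Thus $\operatorname{rank}Y\le d$ and $\operatorname{tr}Y=\sum_jv_E(e_j)$.

The bound on $h_S$ says that $S$ lies in the sum of an $\ell_1$ ball and a Euclidean ball. So $Y=U+V$, where the columns of $U$ have $\ell_1$ norm at most $2$ and those of $V$ have Euclidean norm at most $L^{-1/2}$.

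We look for a diagonal similarity that controls both parts. Let $|U|$ be the entrywise absolute value of $U$, and put

$$w=\sum_{k\ge0}(|U|/4)^k\mathbf 1,\qquad\Delta=\operatorname{diag}(w)^{1/2}.$$

Then $w\ge\mathbf 1$, $\sum_jw_j\le2n$ and $|U|w\le4w$. For any $\zeta$, the Cauchy–Schwarz inequality gives, as in the Schur test,

$$\|\Delta^{-1}U\Delta\zeta\|^2\le\sum_i\frac{(|U|w)_i}{w_i}\sum_j|U_{ij}|\zeta_j^2\le8\|\zeta\|^2.$$

Also $\|\Delta^{-1}V\Delta\|_F^2\le\sum_jw_j/L\le2n/L$. Let $\Pi$ project onto the range of $\Delta^{-1}Y\Delta$. Then

$$\operatorname{tr}Y=\operatorname{tr}(\Pi\Delta^{-1}U\Delta)+\operatorname{tr}(\Pi\Delta^{-1}V\Delta)\le\sqrt8\,d+\sqrt{2dn/L}.$$

Dividing by $n$ proves the claim. □

With only $n$ objectives, a subspace can always contain $d$ of the optima. To get below $d/n$ we use many more objectives, placed at random. Such polytopes go back to Gluskin [7]. See [14] for their use in proving a property of all large subspaces at once.

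**Proposition 6** *For $m\ge n^2$ and $d\le n/2$, some symmetric $S$ with at most $m$ constraints satisfies*

$$\rho(0,S)\lesssim\sqrt{\ln n}\,\Big(\frac1{\sqrt n}+\sqrt{\frac d{n\ln m}}\Big).$$

*Proof* Let $x_1,\dots,x_N$, with $N=n^4$, be independent copies of a uniform vector $\xi\in\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, Lemma 4 applies with $\Lambda=\sqrt{26\ln n}$.

The tensors $x_j^{\otimes2}$ and $x_j^{\otimes4}$ have unit Euclidean norm. By Chebyshev's inequality, with probability at least $7/8$ both sample means are within $4/n^2$ of their expectations. Fix a sample with this property and that of Lemma 4. We have $\mathbb E\,\xi\xi^\top=I/n$, and $\mathbb E(\xi^\top\Gamma\xi)^2\le2\|\Gamma\|_F^2/n^2$ for symmetric traceless $\Gamma$. So every such $\Gamma$ satisfies

$$\frac1N\sum_j\|\Gamma x_j\|^2\le\frac{2\|\Gamma\|_F^2}n,\qquad\frac1N\sum_j(x_j^\top\Gamma x_j)^2\le\frac{6\|\Gamma\|_F^2}{n^2}.\tag{8}$$

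Take $S$ from Lemma 3(b), and let $c$ be uniform on the $x_j$, so that $v(c)\ge1$. Given $E$ with projector $\Pi$, put

$$\Gamma=\Pi-\frac d{n-d}(I-\Pi).$$

This matrix is traceless, with $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\le2d\le n$. It fixes $E$ pointwise, so

$$v_E(x_j)\le h_S(\Gamma x_j)\le2|x_j^\top\Gamma x_j|+2\max_{i\ne j}|x_i^\top\Gamma x_j|+\frac{2\kappa}{\sqrt L}\|\Gamma x_j\|.$$

Bound the ratio by $1$ for the exceptional indices of Lemma 4. By Eqs. (5) and (8), the average ratio is at most

$$\frac3{n^2}+2\sqrt{\frac6n}+\frac{2\Lambda}{\sqrt n}+\frac4n+4\kappa\sqrt{\frac d{nL}}.$$

Since $\Lambda,\kappa\lesssim\sqrt{\ln n}$, the claim follows. □

When the number of constraints is unrestricted, the logarithm can be removed for $d\le n^{1-\delta}$. This takes two changes. We use vectors whose pairwise inner products are all $O(1/\sqrt n)$. We also absorb into the subspace every vertex that is noticeably correlated with it. A log-determinant potential, of the kind used in online learning, shows that this process stops early.

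**Proposition 7** *Let $0<\delta<1/2$ and $d\le n^{1-\delta}$. Some symmetric polytope $S$ satisfies $\rho(0,S)\le C_\delta/\sqrt n$, where $C_\delta$ depends only on $\delta$.*

*Proof* We may assume that $n$ is large in terms of $\delta$. It suffices to treat $n=2p$, with $p$ prime and $d\le2n^{1-\delta}$. For other $n$, choose a prime $p\in(n/4,n/2]$ and take the product of the example in $\mathbb R^{2p}$ with a cube. The objectives ignore the new coordinates, and the image of $E$ in $\mathbb R^{2p}$ has dimension at most $d$.

*The polytope.* Fix an even $k\ge104/\delta$. Let $F$ be a uniformly random polynomial of degree less than $k$ over $\mathbb F_p$, and put

$$\xi=p^{-1/2}\big(e^{2\pi\mathrm iF(u)/p}\big)_{u\in\mathbb F_p}\in\mathbb C^p=\mathbb R^n.$$

The values of $F$ are uniform and $k$-wise independent. Hence $\langle y,\xi\rangle$ has the same $k$-th moment as a sum of independent centered terms bounded by $|y_u|/\sqrt p$. By Hoeffding's inequality this moment is $O_k((\|y\|/\sqrt n)^k)$. By Markov's inequality, Lemma 4 therefore applies with $\Lambda=n^{\delta/8}$.

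Among $N=n^4$ independent polynomials, two differ by a constant with probability at most $N^2p^{1-k}=o(1)$. Weil's bound [17] states that $|\sum_ue^{2\pi\mathrm iF(u)/p}|\le(\deg F-1)\sqrt p$ when $1\le\deg F<p$. We can thus fix unit vectors $x_1,\dots,x_N$ that satisfy the conclusion of Lemma 4 and

$$|\langle x_i,x_j\rangle|\le\mu:=k/\sqrt p\qquad(i\ne j).$$

Let $S$ be the convex hull of the points $\pm x_j$ and $\pm e_i/\sqrt n$. It lies in the unit ball, and $v(x_j)=1$. Let $c$ be uniform on the $x_j$.

*Absorbing vertices.* Fix $E$, with projector $\Pi$. Put $\tau=n^2$ and $\eta=1/\Lambda$. For a set $J$ of indices, define

$$W=\Big(I+\tau\Pi+\tau\sum_{i\in J}x_ix_i^\top\Big)^{-1}.$$

Start with $J=\emptyset$. As long as some $i\notin J$ has $x_i^\top Wx_i<1-\eta^2$, add it to $J$. Each addition multiplies $\det W^{-1}$ by

$$1+\tau x_i^\top Wx_i\le\tau(1-\eta^2+1/\tau)\le\tau e^{-\eta^2/2}.$$

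After $s$ additions, the Gram matrix $H$ of the chosen vectors therefore satisfies

$$\det(I_s+\tau H)\le\det W^{-1}\le(1+\tau)^d\,\tau^s\,e^{-s\eta^2/2}.\tag{9}$$

Write the eigenvalues of $H$ as $1+\theta_l$. Then $\theta_l\ge-1$, $\sum_l\theta_l=0$ and $\sum_l\theta_l^2\le s^2\mu^2$. For all $\theta\ge-1$ we have

$$\ln(1/\tau+1+\theta)\ge\theta-4\theta^2\ln\tau.$$

For $\theta\ge-1/2$ this follows from $\ln(1+\theta)\ge\theta-\theta^2$. For smaller $\theta$, the number $-\ln\tau$ separates the two sides. Summing over the eigenvalues and comparing with Eq. (9), we find

$$s\eta^2/2\le d\ln(1+\tau)+4s^2\mu^2\ln\tau.$$

At $s=\lceil n^{1-\delta/2}\rceil$, the left side is at least $\frac12n^{1-3\delta/4}$, while the right side is $O_\delta(n^{1-\delta}\ln n)$. So the process stops before this step, with $|J|\le n$.

Let $W$ be the final matrix and $\Gamma=I-W$. Both lie between $0$ and $I$. The stopping rule gives

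$$\|\Gamma x_i\|^2\le x_i^\top\Gamma x_i\le\eta^2\qquad(i\notin J).\tag{10}$$

If $y$ is a unit vector of $E$, or $y=x_i$ with $i\in J$, then $W^{-1}\succeq I+\tau yy^\top$. For such $y$,

$$\|Wy\|^2\le y^\top Wy\le1/n^2.\tag{11}$$

*Bounding the projected value.* Let $j\notin J$ satisfy Eq. (5) for $\Gamma$. By Eq. (10), $x_j^\top Wx_j\ge1/2$. Put

$$\varphi=x_j-\frac{Wx_j}{x_j^\top Wx_j}.$$

By Eq. (11), every $y\in S\cap E$ satisfies $\langle x_j,y\rangle\le\langle\varphi,y\rangle+2/n$. Hence $v_E(x_j)\le h_S(\varphi)+2/n$.

We check $\varphi$ against the points that generate $S$. First, $\langle\varphi,x_j\rangle=0$. Second, $\|\varphi\|\le3$, so the points $\pm e_i/\sqrt n$ contribute at most $3/\sqrt n$. Finally, for $i\ne j$,

$$|\langle\varphi,x_i\rangle|\le\mu+2|x_i^\top Wx_j|.$$

If $i\in J$, then $|x_i^\top Wx_j|\le1/n$ by Eq. (11). If $i\notin J$, then Eqs. (5) and (10), together with $\Lambda\eta=1$, give

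$$|x_i^\top Wx_j|\le\mu+|x_i^\top\Gamma x_j|\le\mu+1/\sqrt n+2/n.$$

Thus $v_E(x_j)\lesssim k/\sqrt n$. The remaining indices form a fraction of at most $(3n^2+n)/n^4$ of the total, and their ratios are at most $1$. □

We can now combine the bounds. We write $m=\infty$ when the number of constraints is unrestricted, in which case the first term of Eq. (2) is zero.

**Theorem 2** *Let $n^2\le m\le\infty$ and $1\le d\le n/2$, and let $\Phi$ be as in Eq. (2). For the class of origin-symmetric polytopes with at most $m$ constraints,*

$$\Phi\lesssim\rho_{\rm LP}\lesssim\beta\,\Phi,\qquad\min\Big\{\frac dn,\Phi\Big\}\lesssim\rho_{\rm QP}\le\rho_{\rm CQP}\lesssim\min\Big\{\frac dn,\beta\,\Phi\Big\}.$$

*Here one may take:*

*(i) $\beta=1$, if $d\min\{d,\ln m\}\le n$;*

*(ii) $\beta$ depending only on $\delta$, if $m=\infty$ and $d\le n^{1-\delta}$ with $\delta>0$;*

*(iii) $\beta=\sqrt{\ln n}$ in all cases.*

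*Proof* We start with the guarantees. Suppose that Eq. (3) fails at a point $x\in S$. Then $f(x)+f(-x)>t/2$ for every $c$, so the single row $x$ gives a ratio of at least $1/4$.

Now assume Eq. (3). Prop. 3 gives a ratio of order $\min\{d/n,1/\sqrt n\}$. If $m$ is finite, repeat constraints so that there are exactly $m$, and consider

$$\mathcal M=\{M\succeq0\mid-\operatorname{tr}(QM)\le t,\ \ A_iMA_i^\top\le b_i^2\text{ for all }i\}.\tag{12}$$

This convex set is compact because the rows of $A$ span $\mathbb R^n$. It contains small multiples of $I$. By symmetry of $S$, it contains $xx^\top$ for every $x\in T$. By Lemma 2, its determinant maximizer satisfies the hypotheses of Prop. 2 with $\gamma=\sqrt n$. Taking the better of the two projections proves both guarantees.

We turn to the converse bounds. By Prop. 4 with $Q=-I$, we have $\rho_{\rm CQP}\le\min\{d/n,\rho_{\rm LP}\}$, so only $\rho_{\rm LP}$ needs to be bounded. For $m=\infty$, we apply Props. 5 and 6 with arbitrarily large finite $m$.

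In case (i), either $d\le\sqrt n$ or $d/n\le\sqrt{d/(n\ln m)}$. So $d/n\le\Phi$, and Prop. 5 gives the claim. Outside case (i) we have $d>\sqrt n$, and the second term of $\Phi$ is $1/\sqrt n$. Cases (ii) and (iii) then follow from Props. 7 and 6. □

### 5.4 Comparison with earlier results

The multiplicative guarantee in [3, Cor. 1] uses an accuracy $\epsilon<r/R$ and a dimension $d\gtrsim\epsilon^{-2}\ln m$. By Eq. (6), these conditions force $d\gtrsim n$. Prop. 4 shows that a sharper analysis cannot avoid this. On every polytope, guaranteeing a constant fraction of the optimum for all linear objectives requires a constant fraction of the variables.

The random instances of [3] have $Q$ close to $-I$. The average of $1-d/n$ over their four problem sizes is $0.614$, and the mean relative error reported in [3, Table 4] is $0.606$. Prop. 4 concerns worst-case objectives, so it does not prove this agreement. It does suggest that the observed error is largely inherent in restricting to a subspace.

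Our results also apply to the learned projections of [13]. Fix the constraints of an LP and any distribution of nonzero objectives. By averaging, a single matrix achieves our guarantees on average over that distribution. Conversely, each hard LP above comes with one finite distribution of objectives on which every matrix is poor, however it was trained.

### 5.5 Critique of the bounds

Outside cases (i) and (ii) of Thm. 2, a gap of at most $O(\sqrt{\ln n})$ remains, and we do not know which side is sharp. If $m$ is polynomial in $n$, this affects only $d>n/\ln m$. The plateau at $1/\sqrt n$ appears only when there are very many constraints, namely when $\ln m\gtrsim d\ge\sqrt n$.

The covariance in Thm. 1 is explicit, and the one obtained from Eq. (12) solves a convex program. We claim no efficient way to compute the distribution in Prop. 3, or to test Eq. (3) for indefinite $Q$. All our guarantees hold in expectation and are measured from the given origin. For $Q\ne0$ they use the estimate $t$.

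## 6 Conclusion

We bounded the fraction of the optimum that the best projection retains when the linear term is unknown. For polytopes of given fullness, in the range of Thm. 1, Gaussian rows are optimal up to a constant, and for LPs they need not depend on the data at all. For symmetric polytopes, the better of two constructions is optimal within $O(\sqrt{\ln n})$ for $d\le n/2$ and $m\ge n^2$, and within a constant in two broad ranges. One uses Gaussian rows with an adapted covariance, and the other samples its rows from the feasible set. A substantially better worst-case guarantee from a single subspace must use more information about the objective.

## References

1. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM 36 (1989)
2. Bubeck, S., Cesa-Bianchi, N., Kakade, S.: Towards minimax policies for online linear optimization with bandit feedback. COLT (2012)
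3. D'Ambrosio, C., Liberti, L., Poirion, P.-L., Vu, K.: Random projections for quadratic programs. Math. Program. 183 (2020)
4. Fuji, T., Poirion, P.-L., Takeda, A.: Convexification with bounded gap for randomly projected quadratic optimization. arXiv:2107.05272
5. Garling, D.J.H., Gordon, Y.: Relations between some constants associated with finite dimensional Banach spaces. Israel J. Math. 9 (1971)
6. Giannopoulos, A., Hartzoulaki, M.: Random spaces generated by vertices of the cube. Discrete Comput. Geom. 28 (2002)
7. Gluskin, E.D.: Diameter of the Minkowski compactum is approximately equal to $n$. Funct. Anal. Appl. 15 (1981)
8. Guédon, O., Krahmer, F., Kümmerle, C., Mendelson, S., Rauhut, H.: On the geometry of polytopes generated by heavy-tailed random vectors. Commun. Contemp. Math. 24 (2022)
9. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. 2 (1987)
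10. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Canad. J. Math. 12 (1960)
11. Litvak, A.E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N.: Smallest singular value of random matrices and geometry of random polytopes. Adv. Math. 195 (2005)
12. Nguyen, A.T., Nguyen, V.A.: Provably data-driven projection method for quadratic programming. arXiv:2509.04524
13. Sakaue, S., Oki, T.: Generalization bound and learning methods for data-driven projections in linear programming. NeurIPS (2024), arXiv:2309.00203
14. Szarek, S.J., Tomczak-Jaegermann, N.: Saturating constructions for normed spaces. Geom. Funct. Anal. 14 (2004)
15. Vu, K., Liberti, L., Poirion, P.-L., Roland, M., Takeda, A.: Rank transitions in randomly projected linear programs. arXiv:2612.27399
16. Vu, K., Poirion, P.-L., Liberti, L.: Random projections for linear programming. Math. Oper. Res. 43 (2018)
17. Weil, A.: On some exponential sums. Proc. Natl. Acad. Sci. USA 34 (1948)
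18. Ye, Y., Bennouna, O.: Solving linear and integer programs faster using data. arXiv:2605.25635
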